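# Functional Conjugacy in Tame Models with Parameter-Dependent Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pitman-Koopman theorem confines finite-dimensional posterior updates to exponential families, provided that the support of the model does not depend on the parameter. We remove this proviso for observations and parameters of any finite dimension. We assume that the model has Lebesgue densities which are *tame* (closed-form, in the sense of o-minimal geometry), that the prior has a positive density, and that the mapping to the posterior parameters is $C^1$ on a dense open set. We characterize the models for which the dimension of this mapping is bounded in the sample size, and show that they all admit a closed-form recursive update. If the dimension is $d$, then outside null sets of observations and of parameters, the model is locally a truncated exponential family, with $s$ sums and $k$ maxima as its statistics and $s+k\le d$. The corresponding global statement is false. We show this by classifying the conjugate tame location-scale models of bounded support.

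## 1 Introduction

Orbanz (2009) calls a Bayesian model *functionally conjugate* if its posteriors belong to a parametric family whose parameter is a function of the data. He shows that, in a dominated model with positive prior density, this function is a sufficient statistic. If the likelihood is also positive and the parameter is finite-dimensional, Pitman-Koopman theory then leads to exponential families.

Positivity of the likelihood excludes some of the most familiar conjugate models. The uniform distribution on $[0,\theta]$ has a conjugate Pareto prior, which is updated by a maximum rather than a sum. Sums and maxima can also be combined. To know which models have conjugate priors, we must therefore know what other mechanisms a moving support can supply. For a real observation supported on an interval, only two endpoints can move. In higher dimensions the support can also bend, turn and form corners.

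We answer this question for tame densities, a class that contains those built from the usual elementary and special functions and finitely many case distinctions. We assume throughout a positive prior density and a mapping to the posterior parameters that is $C^1$ on a dense open set. No further condition is imposed on the shape of the support or on the continuity of the density.

Theorem 1 shows that conjugacy is equivalent to the finiteness of two invariants of the likelihood, and to the existence of a closed-form recursive update. Our main result, Theorem 2, shows that locally, and away from null sets of observations and parameters, sums and maxima are the only mechanisms. Their total number is at most the dimension of the posterior parameter. Theorem 3 lists all conjugate tame location-scale models with bounded support. Those with disconnected support are not truncated exponential families, so the word "locally" cannot be dropped.

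For an outline of the argument, let $G_x$ be the set of parameters compatible with an observation $x$, and $F(x,\theta)$ the log-likelihood. The likelihood of a sample is

$$\mathbb I\{\theta\in G_{x_1}\cap\dots\cap G_{x_n}\}\,\exp\sum_{i=1}^nF(x_i,\theta). \tag{1}$$

We first show that, in a conjugate model, the intersection is always determined by boundedly many observations. This combinatorial property has two geometric consequences. The boundary of the support cannot turn about a point as $\theta$ varies, and its corners are convex. Together they force the support to be cut out locally by inequalities $u(x)<c(\theta)$, each of which contributes one maximum.

## 2 Background

### 2.1 Formal Setting

Fix an o-minimal structure on the real field that contains the exponential function. We call a set or map *tame* if it is definable in this structure. Formulas built from algebraic operations, $\exp$, $\log$ and inequalities are tame (Wilkie, 1996). The structure can be chosen to contain also the gamma function on $(0,\infty)$ and the error function (van den Dries and Speissegger, 2000; Speissegger, 1999).

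**Definition 1.** Let $\Omega_x\subset\mathbb R^m$ and $\Omega_\theta\subset\mathbb R^q$ be open and tame. A model is *tame* if it has Lebesgue densities

$$p(x|\theta)=h(x)\,a(\theta)\,f(x,\theta), \tag{2}$$

where $f\ge0$ is tame and $h,a$ are positive Borel functions.

Thus neither the carrier nor the normalizing constant needs a closed form. Observations are conditionally i.i.d., and the prior has an arbitrary positive Lebesgue density $g$. The terms "null" and "a.e." refer to Lebesgue measure.

We use the following standard facts (van den Dries, 1998, Chapters 3, 4, 6 and 7; van den Dries and Miller, 1996).

- **(F1)** Sets defined from tame sets by first-order formulas are tame. Tame sets decompose into finitely many $C^2$ cells, and taking closures preserves dimension. If $\dim E\le l$, the points of $E$ near which it is not an $l$-dimensional $C^2$ manifold form a set of dimension less than $l$. A tame set is null if and only if it has empty interior, so "a.e." may be used in first-order formulas. A tame function is $C^2$ off a closed tame null set.
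- **(F2)** If a tame subset of a product has codimension at least $c$, so do almost all its fibers. A tame $C^1$ map has a null set of critical values, and if its rank is at most $l$, its image has dimension at most $l$. A closed tame set of codimension at least 2 does not disconnect a connected open set.
- **(F3)** The fibers of a tame set have a bounded number of connected components. Some tame map selects a point from each nonempty fiber.
- **(F4)** Suppose the fibers $E_x$ of a tame set are open, and a tame function on $E$ is continuous on each fiber. After a closed tame null set of values $x$ is removed, $E$ is open and the function is continuous.

### 2.2 Sufficient Statistics and Variable Support

For models with common support, the characterization of exponential families is due to Darmois (1935), Koopman (1936) and Pitman (1936). Barankin and Katz (1959) and Barankin and Maitra (1963) developed the dimension theory for differentiable statistics.

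Pitman already considered real observations whose range depends on the parameter, and the subject was continued by Dynkin (1951), Barankin (1966) and Huzurbazar (1976). Fraser (1952) splits the minimal sufficient statistic into a fixed-support part and a "statistic of selection", which records the intersection in (1). For random vectors, Ermakov (1980) shows under broad conditions that the number of observations needed to determine this intersection is bounded *in probability*. Ermakov (1984) treats shift families with jumps inside the support. Exact conjugacy will turn out to require a deterministic bound. To our knowledge, the multivariate supports that permit it have not been determined before.

### 2.3 Conjugate Priors in Truncated Exponential Families

A *truncated exponential family* has densities

$$p(x|\theta)=\exp\big(\langle S(x)|\eta(\theta)\rangle-\phi(\theta)-\psi(x)\big)\prod_{j=1}^k\mathbb I\{u_j(x)<c_j(\theta)\}, \tag{3}$$

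where all functions are Borel, and $S,\eta$ take values in $\mathbb R^s$. The priors proportional to

$$g(\theta)\exp\big(\langle y|\eta(\theta)\rangle-\alpha\phi(\theta)\big)\prod_j\mathbb I\{z_j<c_j(\theta)\}$$

are closed under sampling. An observation $x$ updates them by

$$\alpha\mapsto\alpha+1,\qquad y\mapsto y+S(x),\qquad z_j\mapsto\max\{z_j,u_j(x)\}. \tag{4}$$

For a given sample size, the posterior is hence determined by $s$ sums and $k$ maxima.

## 3 Functional Conjugacy without a Common Support

**Formal definition.** We use the definition of Orbanz (2009) for a single prior and all sample sizes, with a smoothness condition that gives meaning to dimension.

**Definition 2.** The model is *functionally conjugate in dimension $d$* if, for each $n$, there are a Borel map $T_n:\Omega_x^n\to\mathbb R^d$ which is $C^1$ on a dense open set, and a Markov kernel $\pi_n$, such that almost surely

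$$P_\Theta(\,\cdot\,|X_1,\dots,X_n)=\pi_n(\,\cdot\,,T_n(X_1,\dots,X_n)). \tag{5}$$

Any sequence of $\mathbb R^d$-valued sufficient statistics with this smoothness qualifies. The maps $T_n$ need not be tame or related to each other, and the kernels are arbitrary.

**A criterion.** Consider the matrix $(f(x_i,\theta_j))_{i,j\le n}$ as a function of $(x_1,\dots,x_n,\theta_1,\dots,\theta_n)$.

**Definition 3.** The *breadth* $b$ is the supremum of all $n$ such that, on a set of positive measure, the zero entries of this matrix are exactly its diagonal entries. The *rank* $r$ is the supremum of all $n$ such that, on a set of positive measure, all entries are positive and $\det(\log f(x_i,\theta_j))\neq0$.

Breadth counts how many observations can all be indispensable in the intersection in (1). It is an almost-everywhere version of a notion from lattice theory, which Aschenbrenner et al. (2016) and Chernikov and Mennen (2022) study for definable families.

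**Theorem 1 (Criterion for conjugacy).** *For a tame model, the following are equivalent.*

1. *The model is functionally conjugate in some finite dimension.*
2. *Its breadth and rank are finite.*
3. *There are a tame set $\Omega_t$, a tame function $L$ on $\Omega_t\times\Omega_\theta$, and tame maps $T_1:\Omega_x\to\Omega_t$ and $\Phi:\Omega_t\times\Omega_x\to\Omega_t$, such that the recursion $T_{n+1}=\Phi(T_n,x_{n+1})$ gives $\prod_{i\le n}f(x_i,\theta)=L(T_n,\theta)$ a.e. for every $n$.*

In the proof, $T_n$ consists of $\max\{b+r,1\}$ of the observations together with nonnegative weights.

**The form of conjugate models.** Our main result is a local converse to Sec. 2.3.

**Theorem 2 (Pitman-Koopman theorem with variable support).** *Let a tame model be functionally conjugate in dimension $d$. There are sets $\Omega_x^0\subset\Omega_x$ and $\Omega_\theta^0\subset\Omega_\theta$ with null complements such that the following hold.*

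*(a) Every point of $\Omega_x^0\times\Omega_\theta^0$ has a neighborhood $A\times B$ on which either $p=0$ a.e., or $p$ is a.e. of the form (3) with tame $S,\eta,u_j,c_j$ and*

$$s+k\le d.$$

*(b) If $K_x\subset\Omega_x^0$ and $K_\theta\subset\Omega_\theta^0$ are compact, then $p$ is a.e. of the form (3) on $K_x\times K_\theta$, with finite $s$ and $k$ depending on these sets.*

The exceptional sets are null sets of observations and of parameters *separately*. The theorem therefore describes the moving boundary of the support, including its edges and corners, although this boundary is null in the product space. By (4), the bound in (a) cannot be lowered. By (b), for each $\varepsilon>0$ the model is a truncated exponential family on a rectangle that contains $(X,\Theta)$ with probability at least $1-\varepsilon$.

**Discussion of assumptions.** Some regularity of $T_n$ is necessary. A Borel map can encode the whole sample in one real number, and a continuous map can do so off a null set (Denny, 1964). Differentiability everywhere would exclude maxima. Definition 2 lies between these extremes. Tameness replaces the smoothness assumptions on the density in the classical theory, and allows jumps, poles and corners. We retain domination, and make no claim about undominated models or discrete sample spaces.

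**Consequences for location-scale models.** Under invariance, the classification becomes global and explicit.

**Theorem 3.** *Let $f_0$ be a tame probability density on $\mathbb R^m$ with bounded support, and let $p(x|\mu,\lambda)=\lambda^{-m}f_0((x-\mu)/\lambda)$ for $\mu\in\mathbb R^m$ and $\lambda>0$. The model is functionally conjugate in some finite dimension if and only if*

$$f_0=\sum_i e^{Q_i}\,\mathbb I_{D_i}\quad\text{a.e.}, \tag{6}$$

*for finitely many polynomials $Q_i$ and pairwise disjoint, compact, full-dimensional convex polytopes $D_i$. Such a model is a.e. of the form (3) on all of $\Omega_x\times\Omega_\theta$ if and only if there is exactly one polytope.*

For example, let $f_0$ be uniform on $[0,1]\cup[2,3]$. If a sample meets both intervals of the support, its largest spacing contains the gap. The posterior is therefore determined by the minimum, the maximum and the two endpoints of the largest spacing. This model is conjugate in dimension 4, but has no representation (3) for any $s$ and $k$.

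## 4 Proof of Theorem 1

Two kinds of quantities can be read off a posterior: likelihood ratios and positions of singularities. Counting independent likelihood ratios is the classical argument of Koopman (1936) and Barankin and Maitra (1963). We count both kinds together. The weighted subsample at the end of the proof is an exact version of a coreset (Huggins et al., 2016).

**Preparation.** For $E\subset\Omega_x\times\Omega_\theta$, write $E_x$ and $E^\theta$ for its fibers. Define three tame sets:

- $N$ consists of the pairs $(x,\theta)$ such that $f(x,\cdot)=0$ a.e. near $\theta$.
- $G$ consists of the pairs such that $f(x,\cdot)$ agrees a.e. near $\theta$ with a positive continuous function. We denote the value of that function at $\theta$ by $e^{F(x,\theta)}$.
- $\Lambda$ is the complement of $G\cup N$.

By (F1), each $\Lambda_x$ is null, and $f(x,\cdot)=e^{F(x,\cdot)}\mathbb I_{G_x}$ a.e.

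Removing closed tame null sets from $\Omega_x$ and $\Omega_\theta$ affects neither Theorem 1 nor Theorem 2. By (F4), we may thus assume that $G$ and $N$ are open and $F$ is continuous. In Definition 3 it then suffices to exhibit a single configuration, with $N$, $G$ and $F$ in place of $\{f=0\}$, $\{f>0\}$ and $\log f$.

Let $\Lambda^\circ$ be the set of points of $\Lambda$ near which $\Lambda$ is a $C^2$ hypersurface $\{\rho=0\}$, with $d\rho\ne0$. The remainder $Z=\Lambda\setminus\Lambda^\circ$ is closed and has codimension at least 2. Remove the closures of the sets of critical values of the two projections of $\Lambda^\circ$. Then

$$\partial_x\rho\ne0\quad\text{and}\quad\partial_\theta\rho\ne0\qquad\text{on }\Lambda^\circ. \tag{7}$$

Locally, each side of $\Lambda^\circ$ lies in $G$ or in $N$. At least one lies in $G$, since otherwise the point itself would be in $N$.

For a sample $\mathbf x$, put $G_{\mathbf x}=\bigcap_iG_{x_i}$. We call the observation $x_i$ *visible*, with *witness* $\theta$, if $(x_i,\theta)\in\Lambda^\circ$ and $(x_j,\theta)\in G$ for all $j\ne i$.

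**Lemma 1.** *Assume conjugacy in dimension $d$. Let $x^1,\dots,x^k$, with $k\ge0$, be a sample whose observations are all visible, with witnesses $\theta^1,\dots,\theta^k$. Then $k\le d$.*

*Suppose further that $\theta_0,\dots,\theta_s$ lie in every $G_{x^i}$, and that $O$ is a connected open subset of every $G^{\theta^i}$ and every $G^{\theta_j}$. If*

$$\Psi(x)=\big(F(x,\theta_j)-F(x,\theta_0)\big)_{j=1}^s$$

*does not map $O$ into an affine hyperplane, then $k+s\le d$.*

*Proof.* The first claim is the case $s=0$ of the following argument, in which $O$ and $\theta_0$ are not needed. We may assume $k+s\ge1$.

The ranges of $d\Psi$, at the points of $O$ near which $\Psi$ is $C^1$, span $\mathbb R^s$. Otherwise some nonzero linear functional of $\Psi$ would be locally constant on a dense open subset of $O$. Being tame and continuous, it would take finitely many values on each ball in $O$, and so be constant on $O$. Hence there are $y_1,\dots,y_s\in O$ at which $\sum_j\Psi(y_j)$ is a $C^1$ submersion.

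By (7), there is a short segment through $\theta^i$ that meets $\Lambda_x$ in exactly one point, for all $x$ near $x^i$. The position $t_i(x)$ of that point is $C^1$, and $dt_i\neq0$. On a small neighborhood of the sample $(x^1,\dots,x^k,y_1,\dots,y_s)$, consider the map

$$\Xi=\Big(t_1(x^1),\dots,t_k(x^k),\ \sum_i\Psi(x^i)+\sum_j\Psi(y_j)\Big).$$

Samples in this neighborhood have $G_{\mathbf x}\ne\emptyset$. For $s=0$, this is because one side of $\Lambda^\circ$ lies in $G$. Their marginal law is therefore equivalent to Lebesgue measure.

The posterior determines $\Xi$. Indeed, it determines the product of the factors $f$ up to a constant and a null set. Along the $i$th segment, all factors but the $i$th have positive continuous versions. So $t_i$ marks the only point of the segment near which the product is neither a.e. zero nor a.e. equal to a positive continuous function. The last block of $\Xi$ consists of log-ratios of the continuous version of the product.

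Pass to an open subset on which $\Xi$ and $T_{k+s}$ are $C^1$ and $T_{k+s}$ has constant rank $d'\le d$. The differential of $\Xi$ is block triangular and has rank $k+s$. Choose local coordinates in which $T_{k+s}$ depends only on the first $d'$ variables. By (5), Fubini's theorem and continuity, so does $\Xi$. Hence $k+s\le d'$. □

Visible observations stay visible when others are dropped, so a sample from a model conjugate in dimension $d$ has at most $d$ of them.

**Lemma 2.** *For almost every sample $\mathbf x$ the following holds. Let $V$ be the set of visible indices, and $W$ a component of $\Omega_\theta\setminus\bigcup_{i\in V}\Lambda_{x_i}$. Then $G_{\mathbf x}\cap W$ is either empty, or connected and of full measure in $W$. The same is true with the roles of $x$ and $\theta$ exchanged.*

*Proof.* Let $Y$ be the union of the sets $Z_{x_i}$ and $\Lambda_{x_i}\cap\Lambda_{x_j}$ for $i\ne j$. By (7), the triples $(x,x',\theta)$ with $(x,\theta),(x',\theta)\in\Lambda^\circ$ form a set of codimension at least 2. By (F2), for almost every $\mathbf x$ the closed set $Y$ has codimension at least 2, and $W\setminus Y$ is connected.

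Let $\theta\in W\setminus Y$ be a limit of points of $G_{\mathbf x}$. No pair $(x_j,\theta)$ lies in $N$. If some $(x_i,\theta)$ were in $\Lambda$, then $\theta$ would be a witness for $x_i$, contradicting $\theta\in W$. So $G_{\mathbf x}$ is both open and closed in $W\setminus Y$, which proves the claim. The argument is symmetric in $x$ and $\theta$. □

By (F3), the complement of at most $v$ fibers of $\Lambda$, in either factor, has at most $C(v)<\infty$ components.

*Proof (Theorem 1).* Assume statement 1, with dimension $d$.

*Step 1: The breadth is finite.* Suppose $(x_i,\theta_i)\in N$ and $(x_i,\theta_j)\in G$ for $i\ne j$, where $i,j\le n$. After a perturbation, Lemma 2 applies to every subsample. The set $\bigcap_{i\in I}G_{x_i}$ contains a neighborhood of $\theta_j$ if $j\notin I$, and misses one if $j\in I$. These sets are therefore distinct modulo null sets. By Lemmas 1 and 2, each is determined modulo null sets by at most $d$ indices and a selection from at most $C(d)$ components. Thus $2^n-1\le(n+1)^d2^{C(d)}$, which bounds $n$.

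*Step 2: At each point of $\Lambda^\circ$, one side lies in $G$ and the other in $N$.* Suppose both lie in $G$. Take a transversal segment as in Lemma 1, and $d+1$ nearby observations with distinct crossing positions $t(x)$. All of them are visible, contradicting Lemma 1.

*Step 3: The rank is finite.* Suppose that $v$ members of a tuple of parameters are visible, with the roles of $x$ and $\theta$ exchanged. By Step 2 and (7), we can move each witness slightly into the side $N$. This gives a configuration as in Step 1, so $v\le b$.

By Lemma 2, for almost all $\theta_0,\dots,\theta_n$ the set $\bigcap_jG^{\theta_j}$ has at most $C(b)$ components. On each component, the vectors $(F(x,\theta_j)-F(x,\theta_0))_j$ lie in an affine space of dimension at most $d$. Otherwise $d+1$ of their coordinates would contradict Lemma 1 with $k=0$. So on each component the vectors $(F(x,\theta_j))_j$ span at most $d+2$ dimensions, and $r\le(d+2)C(b)$. This proves statement 2.

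*Step 4: The recursion.* Assume statement 2, and let $n_0=\max\{b+r,1\}$. For $t=(y_j,w_j)_{j\le n_0}$ in $\Omega_t=(\Omega_x\times[0,\infty))^{n_0}$, put

$$L(t,\theta)=\mathbb I\Big\{\theta\in\bigcap_jG_{y_j}\Big\}\exp\sum_jw_jF(y_j,\theta).$$

Multiplication by $f(x,\cdot)$ adds the point $x$ with weight 1. We show that the resulting $n_0+1$ points can be reduced to $n_0$ again.

Choose a minimal subfamily whose sets $G_y$ have the same intersection as the whole family, modulo null sets. For each member $y$, minimality gives a parameter that lies in $N_y$, and in $G_{y'}$ for all other members $y'$. So the subfamily has at most $b$ members.

On the intersection over the whole family, the functions $F(y,\cdot)$ span at most $r$ dimensions. By Carathéodory's theorem for cones, their weighted sum is a nonnegative combination of at most $r$ of them. Keep both subfamilies, and give weight zero to the points not used in this combination. Pad with further points of the family, with weight zero, if necessary.

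We obtain $t'\in\Omega_t$ with $L(t',\cdot)=L(t,\cdot)f(x,\cdot)$ a.e. This condition is first-order, so by (F3) we can choose $t'=\Phi(t,x)$ with $\Phi$ tame. Let $T_1(x)$ consist of copies of $x$ with weights $1,0,\dots,0$. This proves statement 3.

Finally, assume statement 3. Each $T_n$ is tame, hence $C^1$ on a dense open set, and the posterior is proportional to $g\,a^nL(T_n,\cdot)$. This proves statement 1. □

## 5 Proof of Theorem 2

We show that the boundary of the support lies in hypersurfaces $u(x)=c(\theta)$, that its corners are convex, and that the log-density has finite rank up to the boundary. The mixed derivative in Step 1 is the form underlying the rotational curvature of Phong and Stein (1986). The relations $u(x)<c(\theta)$ are called *basic* by Basit et al. (2021).

*Proof (Theorem 2).* We keep the notation of Sec. 4. Call a point *positive* if $f>0$ a.e. near it, and *vanishing* if $f=0$ a.e. near it. By Theorem 1:

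$(*)$ If $n>b$, there are no $x_1,\dots,x_n$ and $\theta_1,\dots,\theta_n$ with $(x_i,\theta_j)$ vanishing for $i=j$ and positive for $i\ne j$.

Let $\Gamma$ be the closure of $\Lambda^\circ$. Off $\Gamma$, the set $\Lambda$ has codimension at least 2. By (F2), every point off $\Gamma$ is therefore positive or vanishing, and its type is locally constant.

We will repeatedly pass to a product neighborhood and discard, as base points, null sets of $x$ and of $\theta$ within it. By the Lindelöf property, countably many neighborhoods suffice at each stage. The union of all discarded sets is thus null in each factor, and the complements are $\Omega_x^0$ and $\Omega_\theta^0$.

*Step 1: Near each of its points, $\Lambda^\circ=\{u(x)=c(\theta)\}$ for tame $C^1$ submersions $u,c$.* By Step 2 of Sec. 4, we can choose the sign of $\rho$ so that locally $G=\{\rho>0\}$ and $N=\{\rho<0\}$. We claim that on $\Lambda^\circ$,

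$$\xi^\top(\partial_x\partial_\theta\rho)\,\tau=0\qquad\text{whenever}\quad\partial_x\rho\cdot\xi=0\ \text{ and }\ \partial_\theta\rho\cdot\tau=0. \tag{8}$$

Suppose this fails at a point, which we take as the origin. Scale $\tau$ so that the left side equals $-2$. Put $a_1=\frac12\xi^\top\partial_x^2\rho\,\xi$ and $a_2=\frac12\tau^\top\partial_\theta^2\rho\,\tau$. By (7) there are $\xi',\tau'$ with $\partial_x\rho\cdot\xi'=\partial_\theta\rho\cdot\tau'=1$. For $i,j=1,\dots,b+1$, let

$$x_i=\varepsilon i\,\xi+\varepsilon^2(1-a_1)i^2\xi',\qquad\theta_j=\varepsilon j\,\tau+\varepsilon^2\big((1-a_2)j^2-\tfrac12\big)\tau'.$$

Taylor's formula gives $\rho(x_i,\theta_j)=\varepsilon^2\big((i-j)^2-\frac12\big)+o(\varepsilon^2)$. For small $\varepsilon$ this contradicts $(*)$, which proves (8).

After reordering coordinates, write $x=(x^{(1)},x')$ and $\rho=\pm(\omega(x',\theta)-x^{(1)})$, with $\omega$ tame. By (8), each $x'$-derivative of the nonzero covector $\partial_\theta\omega$ is a multiple of that covector. Its direction hence does not depend on $x'$. Put $c=\omega(x_0',\cdot)$ for a fixed $x_0'$. Then $\partial_\theta\omega$ is a multiple of $dc$, so locally $\omega(x',\theta)=\tilde\omega(x',c(\theta))$ with $\partial_c\tilde\omega\ne0$. Solving $x^{(1)}=\tilde\omega(x',u)$ defines $u(x)$.

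*Step 2: After discarding null sets, $\Gamma$ is locally contained in finitely many hypersurfaces $\{u_j(x)=c_j(\theta)\}$, with $u_j,c_j$ tame $C^1$ submersions.* Let $\nu=\partial_x\rho/|\partial_x\rho|$ on $\Lambda^\circ$. By Step 1, $\nu(x,\cdot)$ is locally constant on $\Lambda_x^\circ$, so it takes finitely many values. Apply cell decomposition to the set $E$ of all pairs $(x,\nu(x,\theta))$. Off a closed null set of $x$, it is locally a finite disjoint union of graphs of continuous maps $\nu_i$.

Fix such an $x_0$. For each $i$, choose $\theta$ with $\nu(x_0,\theta)=\nu_i(x_0)$, and let $\alpha_i$ be the function $u$ of Step 1 at $(x_0,\theta)$. By (7), the normalized gradient of $\alpha_i$ is, up to sign, a continuous section of $E$ over a neighborhood of $x_0$. So $d\alpha_i$ is parallel to $\nu_i$ near $x_0$. Construct submersions $\beta_j$ on the parameter side in the same way.

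On the resulting product neighborhood, $\Lambda^\circ$ splits into relatively open tame pieces $\Lambda_{ij}$, on which $d\rho$ is a linear combination of $d\alpha_i$ and $d\beta_j$. The map $(\alpha_i,\beta_j)$ thus has rank at most 1 on $\Lambda_{ij}$, and its image in $\mathbb R^2$ has dimension at most 1.

This image is covered by finitely many horizontal lines, vertical lines, and graphs of tame $C^1$ functions $\gamma$ on open intervals with $\gamma'\neq0$. Discard the level sets of $\alpha_i$ and $\beta_j$ that correspond to these lines and to the endpoints of the intervals. Near any remaining point, $\Lambda^\circ$, and hence $\Gamma$, lies in finitely many sets $\{\gamma(\alpha_i(x))=\beta_j(\theta)\}$.

*Step 3: Common coordinates.* Work in a neighborhood given by Step 2. For each set $J$ of indices, write $u_J=(u_j)_{j\in J}$ and $c_J=(c_j)_{j\in J}$. Discard the null sets on which their ranks are not locally constant.

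Let $U_l\subset\mathbb R^J$ be the set of values taken by $u_J$ or $c_J$ at points where the rank is locally equal to $l$. Then $\dim U_l\le l$. Let $Y_l$ be the union of the sets $U_{l'}$ for $l'<l$, and of the points of $U_l$ near which it is not an $l$-dimensional manifold. Since $\dim Y_l<l$, the points of rank $l$ that are mapped into $Y_l$ form null sets, which we discard.

Fix a remaining point $(x^*,\theta^*)$ and let $J=\{j:u_j(x^*)=c_j(\theta^*)\}$. The hypersurfaces with $j\notin J$ miss a neighborhood of this point. By construction, $u_J$ and $c_J$ have the same rank $l$ there, and both are submersions into the same $l$-dimensional manifold. Identify this manifold locally with a neighborhood $U$ of $0$ in $\mathbb R^l$. We obtain tame $C^1$ coordinates

$$x=(y,x')\in U\times A',\qquad\theta=(z,\theta')\in U\times B',\qquad u_j=w_j(y),\quad c_j=w_j(z)\quad(j\in J).$$

Here $A',B'$ are balls, and the base point has $y=z=0$. The map $w_J$ is injective, each of its subtuples has constant rank, and the forms $\ell_j=dw_j(0)$ are nonzero. If $J$ is empty, $U$ is a point.

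*Step 4: Corners are convex.* Put $\Delta_j=w_j(z)-w_j(y)$. Call $\sigma\in\{\pm1\}^J$ a *chamber* if some vector $v_\sigma$ satisfies $\sigma_j\ell_j(v_\sigma)>0$ for all $j$. Consider points near the base point at which no $\Delta_j$ is zero.

First, the sign vector of $\Delta$ at such a point is a chamber. Indeed, if $\sigma$ is not a chamber, Gordan's alternative gives a relation $\sum_{j\in I}\kappa_j\sigma_j\ell_j=0$ with all $\kappa_j>0$. If $I$ is minimal, every proper subfamily of $(\ell_j)_{j\in I}$ is linearly independent. Since $w_I$ has constant rank, one of its components is locally a $C^1$ function of the others. The mean value theorem gives

$$\sum_{j\in I}(\kappa_j+o(1))\,\sigma_j\Delta_j=0\qquad\text{as }y,z\to0.$$

So the numbers $\sigma_j\Delta_j$ cannot all be positive.

Second, the type of the point depends only on its chamber $\sigma$. Near $0$ we have $\sigma_j\,dw_j(v_\sigma)>0$ for all $j$. Fix a small $\delta>0$. The path $(y,z+tv_\sigma)$, for $0\le t\le\delta$, keeps the sign vector $\sigma$ and so avoids $\Gamma$. For $y,z$ close enough to $0$, it ends in a fixed ball about $(0,\delta v_\sigma)$ on which the sign vector is $\sigma$. As $A'$ and $B'$ are connected, the claim follows.

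Let $P\subset\mathbb R^l$ be the union of the open cones $\{v:\sigma_j\ell_j(v)>0\text{ for all }j\}$ over the positive chambers, and $P'$ the union over the vanishing ones. If there is no positive chamber, then $p=0$ a.e. near the base point, and we are done.

Otherwise, suppose $v,v'\in P$ and $v+v'\in P'$. For large $K$, the vector $K^jv+K^iv'$ lies in $P$ if $i\ne j$, and in $P'$ if $i=j$. For small $\varepsilon$, the points

$$y_i=-\varepsilon K^iv',\qquad z_j=\varepsilon K^jv\qquad(i,j=1,\dots,b+1) \tag{9}$$

then contradict $(*)$. So the open set $P+P$ misses $P'$, and is therefore contained in $\overline P$.

Thus $\overline P$ is a convex cone, and its facets lie in hyperplanes $\ker\ell_j$. Choose one index per facet, number these $1,\dots,k$, and change signs so that $\overline P=\{\ell_1\ge0,\dots,\ell_k\ge0\}$. Near the base point, $\{f>0\}$ agrees a.e. with

$$H=\{(x,\theta):u_j(x)<c_j(\theta)\text{ for }j=1,\dots,k\}.$$

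Near the base point, $H$ contains no point of $N$, and hence none of $\Lambda^\circ$. So $H\setminus G\subset Z$.

*Step 5: The density on $H$.* Shrink the coordinate neighborhoods $A=U\times A'$ and $B=U\times B'$ so that Step 4 applies throughout. For $y$ near $0$, define

$$A_y=\{x\in A:u_j(x)<w_j(y),\ j\le k\},\qquad B_y=\{\theta\in B:c_j(\theta)>w_j(y),\ j\le k\}.$$

Then $A_y\times B_y\subset H$. If $k=0$, these sets are $A$ and $B$, and the shifts by $e_1$ below are omitted.

If $k>0$, choose linear coordinates with $e_1\in P$, so that $w_1,\dots,w_k$ increase strictly along $e_1$. Take $U=(-\delta,\delta)\times U'$, with the ball $U'$ so small that $A_y$ contains the slice $\{-\delta/2\}\times U'\times A'$ for all $y$ near $0$. Since $A_y$ is stable under decreasing the first coordinate, it is connected.

A *configuration at $y$* consists of $x_0,\dots,x_s\in A_y$ and $\theta_0,\dots,\theta_s\in B_y$, with all pairs in $G$, such that the matrix $M=(\tilde F(x_i,\theta_j))_{i,j=1}^s$ is invertible. Here

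$$\tilde F(x,\theta)=F(x,\theta)-F(x_0,\theta)-F(x,\theta_0)+F(x_0,\theta_0).$$

Let $s(y)\le r$ be the largest possible $s$. This function is tame and integer-valued, so it is locally constant off a null set. Discard the points $x$ that lie over this null set.

The base points in our neighborhood that have the same set $J$ are those with $y=z$. Applying the Lindelöf argument separately for each $J$, it suffices to treat such a point with $y=z=\bar y$ close to $0$, and with $s(\cdot)=s$ near $\bar y$.

Fix a configuration of size $s$ at $\bar y$. Perturb it so that all fibers $Z_{x_i}$ and $Z^{\theta_j}$ have codimension at least 2. Let $(x,\theta)\in H$ be near our point, with $x=(y,x')$, and put $\tilde y=y+\varepsilon e_1$. For small $\varepsilon>0$ we have $(x,\theta)\in A_{\tilde y}\times B_{\tilde y}$. Moreover, the fixed configuration is a configuration at $\tilde y$, and $s(\tilde y)=s$.

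For almost every such $(x,\theta)$, adjoining $x$ and $\theta$ keeps all pairs in $G$. By maximality of $s$, the enlarged matrix is singular. Hence

$$\tilde F(x,\theta)=\sum_{i,j=1}^s\tilde F(x,\theta_j)\,(M^{-1})_{ji}\,\tilde F(x_i,\theta). \tag{10}$$

Together with Step 4, this is (3), with $S(x)=(\tilde F(x,\theta_j))_j$ and $\eta(\theta)=M^{-1}(\tilde F(x_i,\theta))_i$.

*Step 6: The bound $s+k\le d$.* For each $i\le k$, the $i$th facet contains a vector $v$ with $\ell_i(v)=0$ and $\ell_j(v)>0$ for the other $j\le k$. As $\bar y$ is close to $0$, the same holds for the forms $dw_j(\bar y)$. So the level set $\{w_i=w_i(\bar y)\}$ contains points $y^i,z^i$, arbitrarily near $\bar y$, with

$$w_j(y^i)<w_j(\bar y)<w_j(z^i)\qquad(j\le k,\ j\ne i).$$

Choose $x^i$ over $y^i$ and $\theta^i$ over $z^i$. The pairs $(x^i,\theta^j)$ with $i\neq j$, and all pairs $(x^i,\theta_j)$, lie in $H$. Near $(x^i,\theta^i)$, the hypersurface $\{u_i=c_i\}$ separates positive from vanishing points, and so lies in $\Lambda$.

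Let $\tilde y=\bar y-\varepsilon e_1$, with $\varepsilon>0$ so small that $x_0,\dots,x_s\in A_{\tilde y}$. Perturb each $(x^i,\theta^i)$ within its hypersurface, which projects submersively to both factors. Almost every sufficiently small perturbation has these properties:

- Each $(x^i,\theta^i)$ lies in $\Lambda^\circ$, and the other pairs just listed lie in $G$.
- Each fiber $Z^{\theta^i}$ has codimension at least 2.
- Each set $A_{\tilde y}\times\{\theta^i\}$ lies in $H$.

Let $O$ be $A_{\tilde y}$ with all $Z^{\theta^i}$ and $Z^{\theta_j}$ removed. It is open and connected, and its closure contains $x_0,\dots,x_s$. The map $\Psi$ of Lemma 1 is continuous at these points, and the vectors $\Psi(x_i)-\Psi(x_0)$ are the rows of $M$. So $\Psi(O)$ lies in no affine hyperplane, and Lemma 1 gives $k+s\le d$. This proves (a).

*Step 7: Compact sets.* Cover $K_x\times K_\theta$ by finitely many rectangles from (a). Partition $K_x$ and $K_\theta$ into finitely many Borel sets so that each product of parts lies in one rectangle.

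For each product of parts, treat the local terms $\phi$ and $\psi$ as two further components of the inner product, and extend $S$ and $\eta$ by zero off the parts. Map $u_j$ and $c_j$ into $(-1,1)$ by a common increasing bijection, and extend them by $-2$ and $2$ respectively. If $p=0$ on the product, use the single constraint $u=c=0$, extended in the same way. Each resulting factor equals 1 off its own product of parts. Multiplying these factors gives (3). □

## 6 Proof of Theorem 3

The support is identified by the arguments of Sec. 5 and the theorem of Tietze (1928) and Nakajima (1928): a closed, connected, locally convex subset of $\mathbb R^m$ is convex. The invariant-subspace argument for the density follows Dynkin (1951).

*Proof (Theorem 3).* Put $f(x,\theta)=f_0((x-\mu)/\lambda)$.

*Step 1: Necessity of the polytopes.* Assume conjugacy, so that $b$ and $r$ are finite. Let $D$ be the open set of points near which $f_0>0$ a.e. Then $f_0=0$ a.e. off $D$. Every point of $\partial D$ is a limit of both $D$ and its exterior. By (F1) and (F2), the points at which $\partial D$ is a $C^2$ hypersurface $\{\rho_0=0\}$ are dense in $\partial D$.

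The proof of (8) applies to $\rho_0((x-\mu)/\lambda)$. It shows that the Hessian of $\rho_0$ vanishes on tangent vectors, so the normal is locally constant. Hence $\partial D$ lies in finitely many hyperplanes.

Near any of its points, $\overline D$ is therefore a translate of a union of closed chambers of a central hyperplane arrangement. The configuration (9), with the $y_i$ as shifts and the $z_j$ as displacements of the observation, shows that this union is convex. By the Tietze-Nakajima theorem, the finitely many components of $\overline D$ are convex. They are thus disjoint polytopes $D_i$.

*Step 2: Necessity of the polynomials.* Let $Q=\log f_0$. Suppose $Q$ is essentially bounded on a ball in $D$, and let $O$ be a smaller concentric ball. For $\theta$ near $(0,1)$, the functions $Q_\theta=Q((\cdot-\mu)/\lambda)$ depend continuously on $\theta$ in $L^2(O)$.

Their span $\mathcal V$ has dimension at most $r$. Indeed, linear independence of $Q_{\theta_1},\dots,Q_{\theta_n}$ is an open condition on the parameters, and implies $\det(Q_{\theta_j}(x_i))\ne0$ on a set of positive measure in $O^n$.

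Differentiating in $\theta$, in the sense of distributions, shows that $\mathcal V$ is invariant under the operators $\partial_i$ and $\mathcal E=x\cdot\nabla$. Since $\partial_i=\partial_i\mathcal E-\mathcal E\partial_i$, every positive power of $\partial_i$ has trace zero on $\mathcal V$. So each $\partial_i$ is nilpotent, and $Q$ is a.e. a polynomial on $O$.

Apply this first on the dense open subset of $D$ where $Q$ is finite and continuous. That set has finitely many components, so $Q$ is given a.e. by finitely many polynomials and is essentially bounded. The argument now applies at every point of $D$. It gives a single polynomial on each $D_i$.

*Step 3: Sufficiency.* Assume (6). With one polytope, the model is of the form (3) with tame statistics, and we are done.

With several, let $\delta$ be the least distance between two of them, and $R$ the diameter of their union. Partition a given sample of diameter $R'>0$ into clusters of diameter less than $\delta R'/R$. This can be done with at most $C_0$ clusters, where $C_0$ depends only on $m$ and $R/\delta$. If the support at $\theta$ contains two sample points at distance $R'$, then $\lambda\ge R'/R$. In that case each cluster meets at most one polytope $\mu+\lambda D_i$.

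Suppose all $f(x_i,\theta_j)$ are positive. Then on each cluster, each function $\log f(\cdot,\theta_j)$ is a polynomial of bounded degree. So the rank is finite.

To bound the breadth, mark two sample points at distance $R'$. In each cluster, also mark one maximizer of each outer facet normal of the polytopes $D_i$. The number of marked points is bounded. If the support at $\theta$ contains them all, then the marked points of each cluster lie in one polytope, which therefore contains the whole cluster. So an unmarked point is never the only one excluded, and the breadth is finite. Theorem 1 gives conjugacy.

*Step 4: Several polytopes exclude (3).* Choose a generic line that meets the interiors of two polytopes. On it, two consecutive segments of $D$ are separated by a gap. Take points $x_1,\dots,x_n$ in order on this line.

For any $i<j<l$, a suitable shift and scale place $x_i$ and $x_l$ just inside these two segments, and $x_j$ in the gap. These conditions are open in the points and the parameter. If (3) held a.e., we could therefore perturb the points, and the parameters for all triples, so that (3) holds at every pair involved. For each triple, some $u$ among $u_1,\dots,u_k$ would then satisfy

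$$u(x_j)>\max\{u(x_i),u(x_l)\}.$$

For large $n$, however, repeated passage to monotone subsequences yields a triple on which all of $u_1,\dots,u_k$ are monotone. This is a contradiction. □
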